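# The Optimal Exponent of SVD-Preconditioned Gradient Descent for Singular Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strongly the gradient of a nonlinear least-squares problem can be preconditioned by a power $(J^\top J)^{-p}$ of the Gauss–Newton matrix. The case $p=1/2$ is the SVD-preconditioned gradient descent (SPGD) method of Chang, Hao and Liu. We prove that SPGD with a constant step size converges locally at every zero of every real analytic map, with no assumption on the rank of the Jacobian. The loss decays as $o(t^{-2})$, compared with $o(t^{-1})$ for gradient descent.

The exponent $1/2$ is optimal in two senses. First, for every $p\in(1/2,1]$ there is a planar analytic map on which the iteration diverges from points arbitrarily close to the only zero. With damping proportional to $\|F\|^\delta$, the exact condition for convergence at all analytic zeros is $p\min\{\delta,2\}\le1$. Second, no continuous, definable, orthogonally equivariant method that uses only the current residual and Jacobian can guarantee a loss of order $t^{-2-\varepsilon}$. The convergence theorem extends to analytic Fredholm maps, including semilinear elliptic equations at degenerate solutions.

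## 1 Introduction

Nonlinear least-squares problems arise whenever a system $F(\theta)=0$ is solved by minimizing its residual, as in the numerical solution of partial differential equations (PDEs) and the training of neural networks. The Jacobian $J$ of such a system often loses rank at the solution. This happens at bifurcation points and in models with redundant parameters. No condition number then controls the local behavior of an iteration, and the usual comparison between gradient descent (GD) and the Gauss–Newton method does not apply.

Newton-type methods are fast under regularity assumptions. Under a Lipschitz error bound, the Levenberg–Marquardt (LM) method with damping $\|F\|^\delta$ converges quadratically for $1\le\delta\le2$ [9, 16]. At 2-regular singular zeros, such methods converge linearly from starlike sets [11], while Newton's method can fail at irregular singularities [10]. For general analytic maps, Ahookhosh et al. [2] prove local convergence of LM when $\delta$ is sufficiently small. Nesterov's modified Gauss–Newton method [13] is a majorization scheme, a type of method to which Łojasiewicz arguments apply [4]. Lower complexity bounds for maps with Lipschitz Jacobian, based on examples of growing dimension, appear in [17].

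GD needs no rank assumption. It converges near every minimizer of an analytic function [1], at a sublinear rate given by the Łojasiewicz exponent as in [3]. Fractional powers of the Jacobian interpolate between the two kinds of method. Schnell, Holl and Thuerey [14] considered this family and chose the member corresponding to $(J^\top J)^{-3/4}$, with truncation of small singular values. Chang, Hao and Liu [5] chose $(J^\top J)^{-1/2}$ in order to imitate the physical flow of a PDE. Assuming that $J$ has constant rank, they showed that the linear rate depends on the condition number of $J$ instead of its square. They left the optimal exponent as an open question.

We answer this question for the class of all analytic maps, where the rank may vary arbitrarily. Theorem 1 shows that SPGD keeps its square-root advantage at every zero. Theorem 2 shows that every larger exponent loses local convergence. Together, the two theorems give the exact range of admissible exponents and damping rules. For LM this range is $\delta\le1$, which excludes the classical choice $\delta=2$. Theorem 3 shows that, in a broad class of methods without memory, none has a better guaranteed order than SPGD.

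The usual Łojasiewicz argument does not cover SPGD, because its preconditioner is unbounded near a singular zero. We use instead a spectral property of the residual: most of it lies in singular directions whose singular values are much larger than $\|F\|$. Díaz, Jiang and Labassi [7] introduced a stronger property of this kind, with singular values of order $\|F\|^{1/2}$, as an assumption, and verified it for several factorization models. The weaker property holds for all analytic maps, and we prove it by adapting Kurdyka's curve argument [12]. The two negative results use a crossing argument in the manner of Ważewski.

Section 2 defines the family of methods and proves convergence. Section 3 proves the two optimality results, and Section 4 gives examples. The supporting lemmas are in the appendices.

## 2 SPGD method at singular zeros

Let $F:\mathbb R^m\to\mathbb R^n$ have Jacobian $J$. We study

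$$\min_\theta f(\theta):=\tfrac12\|F(\theta)\|^2. \tag{1}$$

Vector norms are Euclidean and matrix norms are spectral.

### 2.1 Method formulation

Fix $p\in[0,1]$, $\delta\in[0,\infty]$, $\kappa>0$ and a step size $\alpha>0$. With $J_t=J(\theta_t)$, consider

$$\theta_{t+1}=\theta_t-\alpha\,(J_t^\top J_t+\mu_tI)^{-p}J_t^\top F(\theta_t),\qquad \mu_t=\kappa\|F(\theta_t)\|^\delta. \tag{2}$$

The value $\delta=\infty$ means that $\mu_t=0$ and that the pseudoinverse is used. An iterate that reaches a zero stays there.

The choice $p=0$ is GD, and $p=1$ is LM or Gauss–Newton. The choice $(p,\delta)=(1/2,\infty)$ is SPGD,

$$\theta_{t+1}=\theta_t-\alpha V_tU_t^\top F(\theta_t),$$

where $J_t=U_t\Sigma_tV_t^\top$ is the SVD restricted to the positive singular values. The behavior of (2) is governed by the number

$$\gamma:=p\min\{\delta,2\}.$$

Thus $\gamma=0$ for GD, $\gamma=1$ for SPGD, and $\gamma=2$ for Gauss–Newton.

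We call an iteration *locally convergent* at a zero $\theta^*$ if, for every neighborhood $\mathcal V$ of $\theta^*$, all sequences started sufficiently close to $\theta^*$ stay in $\mathcal V$ and converge to a zero of $F$.

### 2.2 Local convergence

**Assumption 1.**

- $F(\theta^*)=0$.
- $F$ is $C^1$ near a closed ball $B$ centered at $\theta^*$, and $J$ is $M$-Lipschitz on $B$.
- The restriction $F|_B$ is definable in an o-minimal structure on the real field.

Every real analytic map satisfies Assumption 1 at each of its zeros [8]. The zero need not be isolated, and the zero set need not be a manifold. The facts about definable functions that we use are recalled in Appendix A.

**Theorem 1 (Local convergence at an arbitrary zero).** *Let Assumption 1 hold, let $\gamma\le1$, and suppose that*

$$\alpha\|J(\theta^*)\|^{2-2p}<2,$$

*with $0^0=1$. If $p>1/2$ and $\gamma=1$, suppose also that $\alpha(\|J(\theta^*)\|^{2-2p}+4M\kappa^{-p})<2$. Then (2) is locally convergent at $\theta^*$. Every sequence started sufficiently close to $\theta^*$ has finite length and satisfies*

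$$\|F(\theta_t)\|=o\big(t^{-1/(2-\gamma)}\big). \tag{3}$$

*If $F$ is analytic, there is $\nu\in[0,1)$, depending only on $F$ and $\theta^*$, such that*

$$\|F(\theta_t)\|=O(t^{-1/\beta}),\qquad \beta=2\nu-p\min\{\delta,2\nu\}, \tag{4}$$

*with linear convergence when $\beta=0$. If in addition $\|F(\theta)\|\ge c\|\theta-\theta^*\|^k$ near $\theta^*$ for some $c>0$, one can take $\nu=1-1/k$.*

*Proof.* Apply Lemma 1 with $\varepsilon=1/4$. It provides a continuous nondecreasing function $\tau:(0,\bar s]\to(0,1]$ with integrable reciprocal. Reduce the radius $R$ of $B$ so that the step-size conditions hold with $\Lambda:=\max_B\|J\|^{2-2p}$ in place of $\|J(\theta^*)\|^{2-2p}$. Put $c_0=1-\alpha\Lambda/2>0$.

If $p\le1/2$, let $\hat\tau=\tau$. If $p>1/2$, then $\delta\le1/p<2$, and we let $\hat\tau(s)=\min\{\tau(s),\sqrt{\kappa s^\delta}\}$. In both cases $\hat\tau$ is nondecreasing, and

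$$\frac{s}{\hat\tau(s)}\le\Phi(s):=\int_0^s\frac{dr}{\hat\tau(r)}\longrightarrow0\qquad(s\to0). \tag{5}$$

Fix $\theta\in B$ with $0<s:=\|F(\theta)\|\le\bar s$. Write $d$ for the step of (2) at $\theta$, $\mu$ for the damping, and $\tau,\hat\tau$ for the values at $s$. Let $\sigma_i$ be the positive singular values of $J=J(\theta)$. Let $r_i$ be the coordinates of $F=F(\theta)$ along the corresponding left singular vectors. Set

$$\phi(\sigma)=(\sigma^2+\mu)^{-p},\qquad D=\sum_i\sigma_i^2\phi(\sigma_i)r_i^2.$$

The function $\phi$ is nonincreasing, and $\sigma^2\phi(\sigma)$ is nondecreasing.

**Bounding $D$ from below.** Let $P$ project onto the orthogonal complement of the left singular vectors with $\sigma_i\ge\tau$. Then $\|PJ\|\le\tau$. With the vector $v$ of Lemma 1,

$$\|PF\|\le\|F-Jv\|+\tau\|v\|\le s/2. \tag{6}$$

Hence $\sum_{\sigma_i\ge\tau}r_i^2\ge s^2/2$, and

$$D\ge\tfrac12\tau^2\phi(\tau)s^2\ge\tfrac12\hat\tau^2\phi(\hat\tau)s^2. \tag{7}$$

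**Bounding the step.** We claim that

$$\|d\|^2=\alpha^2\sum_i\sigma_i^2\phi(\sigma_i)^2r_i^2\le2\alpha^2\phi(\hat\tau)D. \tag{8}$$

If $p>1/2$, this follows from $\phi(\sigma_i)\le\mu^{-p}\le2\phi(\hat\tau)$.

If $p\le1/2$, the terms with $\sigma_i\ge\tau$ sum to at most $\phi(\tau)D$. In this case $\sigma\phi(\sigma)$ is nondecreasing. By (6) and (7), the other terms therefore sum to at most $\tau^2\phi(\tau)^2s^2/4\le\phi(\tau)D$. This proves (8).

Combining (7) and (8) gives

$$\|d\|\le\frac{2\alpha D}{s\hat\tau}. \tag{9}$$

**Bounding the new residual.** Since $\sigma_i^2\phi(\sigma_i)\le\Lambda$,

$$0\le\|F+Jd\|^2=s^2-2\alpha D+\alpha^2\sum_i\sigma_i^4\phi(\sigma_i)^2r_i^2\le s^2-2c_0\alpha D. \tag{10}$$

In particular, (5), (9) and (10) give

$$\|d\|\le\Phi(s)/c_0. \tag{11}$$

Suppose that $\theta+d\in B$, and put $s^+=\|F(\theta+d)\|$. By Taylor's formula, (8) and (10),

$$s^+\le\|F+Jd\|+\frac M2\|d\|^2\le s-\frac{\alpha D}{s}\big(c_0-M\alpha s\phi(\hat\tau)\big).$$

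If $p\le1/2$, then $s\phi(\hat\tau)\le s\tau^{-2p}\le s/\tau$, which tends to zero by (5). If $p>1/2$, then $s\phi(\hat\tau)\le\kappa^{-p}s^{1-\gamma}$. This tends to zero unless $\gamma=1$, and in that case the additional step-size condition gives $M\alpha\kappa^{-p}\le c_0/2$.

After reducing $\bar s$, we therefore have $s-s^+\ge c_0\alpha D/(2s)$ in all cases. With (7) and (9), this yields

$$s-s^+\ge\frac{c_0\alpha}{4}\chi(s)\,s,\qquad \chi(s):=\tau^2\phi(\tau), \tag{12}$$

and

$$\|d\|\le\frac4{c_0}\,\frac{s-s^+}{\hat\tau(s)}\le\frac4{c_0}\big(\Phi(s)-\Phi(s^+)\big). \tag{13}$$

**Induction.** The set

$$\mathcal U=\Big\{\theta\in B:\ \|F(\theta)\|<\bar s,\quad \|\theta-\theta^*\|+\frac4{c_0}\Phi(\|F(\theta)\|)<R\Big\}$$

is an open neighborhood of $\theta^*$. If $\theta_t\in\mathcal U$, then (11) gives $\theta_{t+1}\in B$. Thus (12) and (13) apply, and they give $\theta_{t+1}\in\mathcal U$.

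A sequence started in $\mathcal U$ therefore remains there. Summing (13) shows that it has finite length, so it converges. By (12), the residuals $s_t=\|F(\theta_t)\|$ decrease to zero. Since $R$ can be taken arbitrarily small, the iteration is locally convergent.

**Rates.** We may assume that all $s_t$ are positive. For any $b>0$, convexity of $s^{-b}$ and (12) give

$$s_{t+1}^{-b}-s_t^{-b}\ge\frac{bc_0\alpha}{4}\,\chi(s_t)s_t^{-b}. \tag{14}$$

Moreover,

$$\chi(s)\ge\tfrac12\min\big\{(\tau/s)^{2-2p}s^{2-2p},\ \kappa^{-p}(\tau/s)^2s^{2-p\delta}\big\},$$

where the second entry is omitted if $\delta=\infty$. We have $\tau/s\to\infty$, $\gamma\le2p$ and $\gamma\le p\delta$. Each entry divided by $s^{2-\gamma}$ thus tends to infinity. For the first entry with $p=1$, this uses $\gamma<2$.

With $b=2-\gamma$, the right side of (14) consequently tends to infinity, which proves (3).

For analytic $F$, Lemma 1 allows $\tau(s)=cs^\nu$, and then $\chi(s)\asymp s^\beta$. If $\beta>0$, taking $b=\beta$ in (14) proves (4). If $\beta=0$, inequality (12) gives linear convergence. The value $\nu=1-1/k$ also comes from Lemma 1. ∎

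**Remark 1.** For an analytic map, Theorem 1 gives the following bounds on $\|F(\theta_t)\|$.

| Method | Every zero | Growth of order $k>2$ |
|---|---|---|
| GD, or any $p$ with constant damping | $o(t^{-1/2})$ | $O(t^{-k/(2k-2)})$ |
| Undamped, $0<p<1/2$ | $o(t^{-1/(2-2p)})$ | $O(t^{-k/((2-2p)(k-1))})$ |
| SPGD | $o(t^{-1})$ | $O(t^{-k/(k-1)})$ |
| LM with $\delta=1$ | $o(t^{-1})$ | $O(t^{-k/(k-2)})$ |

The first and last rows can also be obtained by standard Łojasiewicz arguments [1, 3, 4]. They are included for comparison.

All these exponents are sharp. For $F(x)=x^k$ and small $x>0$, one step gives

$$s^+=s\big(1-\alpha\sigma^2\phi(\sigma)/k\big)^k,\qquad \sigma=ks^{1-1/k}.$$

Hence $s_t\asymp t^{-1/\beta}$ with $\nu=1-1/k$ whenever $\beta>0$. As $k\to\infty$, we have $\beta\to2-\gamma$.

### 2.3 Global convergence

The step of SPGD is bounded by $\alpha\|F\|$, so the iterates can pass through rank-deficient points far from the solution as well.

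**Corollary 1.** *Let $F:\mathbb R^m\to\mathbb R^n$ be analytic. Suppose that $K=\{f\le c\}$ is nonempty and compact, and that every critical point of $f$ in $K$ is a zero of $F$. Then, for all sufficiently small $\alpha$, SPGD converges to a zero from every point of $K$, and $f(\theta_t)=o(t^{-2})$.*

*Proof.* Let $\bar\alpha=1/(1+\max_K\|J\|)$. At each zero, the constant $c_0$ and the neighborhood $\mathcal U$ constructed above for $\bar\alpha$ also work for all $\alpha\le\bar\alpha$. On the part of $K$ outside these neighborhoods, compactness gives $\|\nabla f\|\ge\epsilon>0$.

The SPGD step satisfies $\|d\|\le\alpha\|F\|$ and

$$\nabla f^\top d=-\alpha\sum_i\sigma_ir_i^2\le-\alpha\bar\alpha\|\nabla f\|^2.$$

On that part of $K$ it therefore lowers $f$ by at least $\alpha\bar\alpha\epsilon^2-C\alpha^2$, which is positive for small $\alpha$. The sequence stays in $K$ until it enters one of the neighborhoods, and this takes finitely many steps. Theorem 1 then applies. ∎

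## 3 Optimality of the SPGD method

We first show that the condition $\gamma\le1$ cannot be relaxed. We then show that leaving the family (2) does not improve the guaranteed order. A superscript $+$ denotes the value of a quantity after one step.

### 3.1 Divergence for larger exponents

For an even integer $k$ and $0<\rho\le1$, define the analytic map

$$F(x,y)=\begin{pmatrix}q^k+y^2\\ q\,(q^k+\lambda y^2)\end{pmatrix},\qquad q=\rho\tanh x,\qquad \lambda=1+\frac1{2k}. \tag{15}$$

Its only zero is the origin.

**Theorem 2 (Divergence above the threshold).** *Let $\gamma>1$, let $k>2/(\gamma-1)$ be even, and let $0<\alpha<2$. For every $\rho\in(0,1]$, iteration (2) applied to (15) is not locally convergent at the origin.*

*If $\rho$ is sufficiently small, every neighborhood of the origin contains an initial point for which*

$$x_t\uparrow\infty,\qquad \liminf_{t\to\infty}\|F(x_t,y_t)\|\ge\rho^k.$$

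*Proof.* The hypothesis $\gamma>1$ implies $p>1/2$. Put $\ell=k/(2p)<k$ and, for $x>0$, put $w=|y|/q^\ell$. We will find a sequence that stays in a band $w_-\le w\le w_+$, on which $x$ increases.

**Choice of the band.** Since $\alpha<2$ and $2p>1$, we can choose first $w_+$ and then $w_-\in(0,w_+)$ so that

$$\frac\alpha2+2\alpha w_+^{-2p}<1,\qquad w_-\Big(\frac\alpha4w_-^{-2p}-1\Big)>e^2w_+. \tag{16}$$

Let $W=\{x>0,\ w_-\le w\le w_+\}$. By Lemma 3, there is $\rho_0>0$, independent of $\rho$, such that the following holds on $W\cap\{q\le\rho_0\}$. The iteration map is continuous, and

$$x^+-x\ge c\,q'(x)\,q^{2k+1},\qquad q<q^+\le(1+2/k)q. \tag{17}$$

The same lemma gives, as $q\to0$ in $W$,

$$1-\frac{y^+}{y}=(1+o(1))\,2\alpha4^{-p}\big(|y|^{2-2p}+\vartheta w^{-2p}\big),\qquad 1\le\vartheta\le2. \tag{18}$$

**Behavior at the edges.** The term $2\alpha4^{-p}|y|^{2-2p}$ equals $\alpha/2$ if $p=1$, and tends to zero otherwise. Also $\alpha/2\le2\alpha4^{-p}\vartheta\le2\alpha$. After reducing $\rho_0$, formulas (16)–(18) give two conclusions.

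- If $w=w_+$, then $y^+$ has the same sign as $y$.
- If $w=w_-$, then $y^+$ has the opposite sign, and $|y^+|>e^2w_+q^\ell\ge w_+(q^+)^\ell$.

Consider a path in $W\cap\{q\le\rho_0\}$ that meets both edges. The sign of $y$ is constant along it. Its image lies in $\{x>0\}$ and contains a point with $w>w_+$. By the intermediate value theorem, the image also contains a point with $w=0$.

**Construction of the sequence.** Suppose first that $\rho\le\rho_0$, so that $q\le\rho_0$ everywhere. Apply Lemma 4 with

$$X=\{x>0\},\qquad \xi=\frac{w-w_-}{w_+-w_-}.$$

For every $x_0>0$, the segment $\{x=x_0,\ y>0\}\cap W$ contains a point whose iterates all lie in $W$. These segments shrink to the origin as $x_0\to0$.

By (17), the increments of $x_t$ are bounded below by a positive continuous function of $x_t$. Thus $x_t\uparrow\infty$, and $\|F(x_t,y_t)\|\ge q(x_t)^k\to\rho^k$.

Finally, let $\rho>\rho_0$, and suppose that the iteration is locally convergent. For small $x_0$, all iterates of the initial segment then lie in $\{q\le\rho_0\}$. The proof of Lemma 4 uses only paths made of these iterates, so it again gives a sequence with $x_t\uparrow\infty$. This is a contradiction. ∎

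**Corollary 2 (Exact threshold).** *Iteration (2) is locally convergent for all sufficiently small step sizes, at every zero of every real analytic map, if and only if*

$$p\min\{\delta,2\}\le1.$$

*Without damping, this condition is $p\le1/2$. For the LM method, it is $\delta\le1$.*

This follows by combining Theorems 1 and 2.

**Remark 2.** The proof of instability also works with $q=x$, so polynomial maps suffice for the necessity in Corollary 2. For example, LM with damping $\|F\|^2$ and unit step size is not locally convergent at the zero of

$$F(x,y)=\big(x^4+y^2,\ x^5+\tfrac98xy^2\big).$$

In (15), divergence takes the form of saturation of a tanh unit. Such saturation was observed experimentally for Gauss–Newton in [14].

### 3.2 Lower bound for methods without memory

Consider now any method of the form

$$\theta_{t+1}=\theta_t+\Psi\big(F(\theta_t),J(\theta_t)\big), \tag{19}$$

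stopped when it reaches a zero.

**Assumption 2.**

- $\Psi(F,JQ)=Q^\top\Psi(F,J)$ for every orthogonal matrix $Q$.
- $\Psi$ is continuous on the set where $F\ne0$ and $J$ has full rank.
- $\Psi$ is definable in an o-minimal structure on the real field.

The first condition says that the method does not depend on the choice of orthonormal coordinates for $\theta$. Assumption 2 covers every member of (2), gradient descent with Polyak steps, and LM with any positive continuous definable damping rule that is invariant under these changes of coordinates.

**Theorem 3 (Lower bound on the order of convergence).** *Let Assumption 2 hold, let $k\ge4$ be even, and let*

$$F(x,y)=x^k+y^2.$$

*If (19) is locally convergent at the origin, then every neighborhood of the origin contains an initial point such that, for some $c>0$,*

$$F(\theta_t)\ge c\,(1+t)^{-k/(k-2)}\qquad\text{for all }t\ge0. \tag{20}$$

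*Consequently, for no $\varepsilon>0$ is (19) locally convergent with $f(\theta_t)=O(t^{-2-\varepsilon})$ at all zeros of all polynomial maps.*

*Proof.* Apply equivariance to the reflection that fixes $\nabla F$. It shows that the step is a multiple $-\eta\nabla F$ of the gradient. Equivariance also shows that $\eta$ depends only on $F$ and $\|\nabla F\|$. Thus

$$x^+=x-k\eta x^{k-1},\qquad y^+=(1-2\eta)y,$$

where $\eta=\eta(x,y)$ is definable, continuous away from the origin, and even in $y$. By evenness, we may work in $y\ge0$ and replace $y^+$ by $|1-2\eta|y$.

**Sign of the step.** Choose $\bar y>0$ so that every sequence started in $S=[-\bar y,\bar y]^2$ converges to the origin. A zero of $\eta$ would be a fixed point. Hence $\eta$ has constant sign on the connected set $S\setminus\{0\}$.

By o-minimality, either $|1-2\eta(0,y)|\ge1$ for all small $y>0$, or $|1-2\eta(0,y)|<1$ for all small $y>0$. The first alternative contradicts local convergence on the invariant line $x=0$. After reducing $\bar y$, we therefore have

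$$\eta>0\ \text{ on }S\setminus\{0\},\qquad \eta(0,y)<1\ \text{ for }0<y\le\bar y. \tag{21}$$

Choose $0<\bar x\le\bar y$ so that $2k\bar x^{k-2}\le1/2$ and $\eta<1$ on $[0,\bar x]\times[\bar y/3,\bar y]$.

**Reduction.** It suffices to find a sequence starting in $S\cap\{0<x\le\bar x\}$ along which $0<\eta\le2$. Along such a sequence,

$$x_t/2\le x_t-2kx_t^{k-1}\le x_{t+1}<x_t.$$

It follows that $x_{t+1}^{2-k}-x_t^{2-k}$ is bounded, which gives (20). The sequence converges to the origin, so its tails provide initial points in every neighborhood.

Below we reduce $\bar x$ finitely many times. By o-minimality, we can then assume that each definable alternative considered holds for all $x\in(0,\bar x]$ or for none. We can also assume that each definable function considered is continuous and monotone there.

If $\eta(x,0)\le2$ on $(0,\bar x]$, a sequence on the $x$-axis suffices. Assume instead that $\eta(x,0)>2$, and define

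$$h_1(x)=\max\{y\in[0,\bar y]:\eta(x,y)\ge2\}.$$

Then $0<h_1<\bar y/3$ and $\eta(x,h_1(x))=2$. By (21) and continuity, $h_1(x)\to0$ as $x\to0$. Hence $h_1$ is increasing.

On the region

$$\Omega=\{0<x\le\bar x,\ h_1(x)\le y\le\bar y\}$$

we have $0<\eta\le2$ and $0<x^+<x$. We also have $y^+\le\bar y$, because $y^+\le3y$ throughout $\Omega$ and $y^+<y$ when $y\ge\bar y/3$. On the lower edge,

$$y^+=3h_1(x)>h_1(x^+). \tag{22}$$

We show that some sequence remains in $\Omega$.

**Case 1: $y^+>h_1(x^+)$ throughout $\Omega$.** Then $\Omega$ is invariant, and we are done.

Otherwise, let $h_2(x)$ be the least $y\in[h_1(x),\bar y]$ for which $y^+\le h_1(x^+)$. By (22), $h_2>h_1$. For $h_1(x)\le y\le h_2(x)$ we have $y^+\ge h_1(x^+)$, with equality at $y=h_2(x)$.

**Case 2: $y^+\le h_2(x^+)$ whenever $h_1(x)\le y\le h_2(x)$.** Then the strip between $h_1$ and $h_2$ is invariant, and we are again done.

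**Case 3: for every $x$, some $y\in[h_1(x),h_2(x)]$ has $y^+>h_2(x^+)$.** Choose such a value $y=h_3(x)$ definably. Then $h_1\le h_3<h_2$.

The graph of $h_3$ is mapped above the graph of $h_2$. The graph of $h_2$ is mapped into the graph of $h_1$, which lies on or below that of $h_3$. Lemma 4 therefore applies with

$$X=\{0<x\le\bar x\},\qquad \xi=\frac{y-h_3(x)}{h_2(x)-h_3(x)}.$$

It gives a sequence that remains between $h_3$ and $h_2$, and hence in $\Omega$.

This proves (20). For the final assertion, choose $k$ so large that $2k/(k-2)<2+\varepsilon$. ∎

**Remark 3.** By Theorems 1 and 3, SPGD has the best order that a method satisfying Assumption 2 can guarantee over all analytic zeros. It is the only undamped member of (2) with this property. For a fixed growth order $k$, the lower bound (20) is attained by LM with $\delta=1$, which is somewhat faster than SPGD.

Theorems 2 and 3 concern the worst initial point, and we do not claim that the sequences constructed are typical. Methods that follow a schedule of short and long steps, such as [6], are outside Assumption 2.

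## 4 Examples

### 4.1 Function approximation

Let $F_i(\theta)=N(\mathbf x_i;\theta)-y_i$, where $N$ is a feedforward network and the data set is finite. If the activation is analytic, or is $\mathrm{ReLU}^j$ for an integer $j\ge2$, then Assumption 1 holds at every interpolating parameter.

Full-batch SPGD with $\alpha\|J(\theta^*)\|<2$ is therefore locally convergent at every such parameter $\theta^*$, with training loss $o(t^{-2})$. This includes parameters with inactive or duplicated neurons, near which the constant-rank assumption of [5] can fail.

### 4.2 Semilinear elliptic equations

Let $F$ be an analytic map between real Hilbert spaces, with $F(\theta^*)=0$ and $J(\theta^*)$ Fredholm. Lemma 2 supplies the conclusion of Lemma 1 in this setting. The proof of Theorem 1 then applies, with sums over singular values replaced by integrals against the spectral measure of $(JJ^*)^{1/2}$. It gives local convergence, finite length, and the rates (3) and (4). The SPGD step is $-\alpha Q^*F$, where $Q$ is the partial isometry in the polar decomposition of $J$.

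For example, let $\mathcal D$ be a smooth bounded domain of dimension at most three, and let $g$ be real analytic. The map

$$F(u)=\Delta u+g(u),\qquad F:H^2(\mathcal D)\cap H_0^1(\mathcal D)\to L^2(\mathcal D),$$

is analytic. Its derivative is an isomorphism plus a compact operator. Hence SPGD is locally convergent at every solution, including degenerate and unstable ones.

Take $g(u)=\lambda u-u^3$, where $\lambda$ is a Dirichlet eigenvalue of $-\Delta$, and consider the solution $u=0$. The reduced map of Lemma 2 is

$$H_0(z)=-P_0(z^3)+O(\|z\|^4),$$

where $P_0$ is the $L^2$ projection onto the eigenspace. Since $\langle P_0(z^3),z\rangle=\int z^4$, this map has growth of order three, and we can take $\nu=2/3$.

The SPGD residual is therefore $O(t^{-3/2})$, while the bound for GD is $O(t^{-3/4})$. At the first eigenvalue, $t^{-3/2}$ is also the residual decay along the slow direction of the physical flow $u_t=F(u)$. SPGD keeps this bound at all higher eigenvalues, where $u=0$ is unstable for that flow.

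## 5 Conclusions

SPGD converges locally at every zero of every analytic map, and it doubles the guaranteed decay exponent of gradient descent. Smaller exponents give slower rates, and larger ones can drive the iterates away from an isolated zero. Damping restores convergence for all analytic maps exactly when $p\min\{\delta,2\}\le1$. No method satisfying Assumption 2 improves the resulting order over all analytic zeros.

These results concern solvable systems and exact full-batch steps, and they count iterations rather than arithmetic operations. Mini-batch Jacobians, Lanczos approximations and the Adam variant in [5] are not covered.

## Appendix A: Lemmas for Section 2

We use the following standard facts about o-minimal structures [8].

- Sets and functions obtained from definable ones by first-order formulas are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
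- A definable function on $(0,a)$ is $C^1$ and monotone on some $(0,a']$.
- A definable family of nonempty sets has a definable selection.
- Analytic maps restricted to closed balls are definable in the structure of globally subanalytic sets. In that structure, a bounded definable function on $(0,a)$ has a convergent Puiseux expansion at zero.

**Lemma 1.** *Let Assumption 1 hold, and let $0<\varepsilon<1$. There are $\bar s\in(0,1]$ and a continuous nondecreasing function $\tau:(0,\bar s]\to(0,1]$ with $\int_0^{\bar s}ds/\tau(s)<\infty$ and the following property. For every $\theta\in B$ with $0<s=\|F(\theta)\|\le\bar s$, some vector $v$ satisfies*

$$\|J(\theta)v-F(\theta)\|\le\varepsilon s,\qquad \|v\|\le\frac{\varepsilon s}{\tau(s)}. \tag{23}$$

*If $F$ is analytic, one can take $\tau(s)=cs^\nu$ with $0\le\nu<1$. If also $\|F(\theta)\|\ge c'\|\theta-\theta^*\|^k$ on $B$, one can take $\nu=1-1/k$.*

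*Proof.* Assume that $F$ is not identically zero on $B$. The level set $B_s=\{\theta\in B:\|F(\theta)\|=s\}$ is then nonempty for small $s>0$. For $\theta\in B_s$, define

$$N(\theta)=\inf\{\|w\|:\|J(\theta)w-F(\theta)/s\|\le\varepsilon\},\qquad N_*(s)=\sup_{\theta\in B_s}N(\theta).$$

Both quantities are allowed to be infinite. The infimum is attained when it is finite. Select a definable curve $\zeta(s)\in B_s$ such that

$$N(\zeta(s))\ge\min\{N_*(s)/2,\ 1/s\}, \tag{24}$$

and put $e(s)=F(\zeta(s))/s$.

The curves $\zeta$ and $e$ are bounded and definable. On some $(0,\bar s]$, their coordinates are $C^1$ and monotone, and the speeds $\|\zeta'\|$ and $\|e'\|$ are monotone. The speeds are integrable, because the coordinates are bounded and monotone. A nonnegative monotone integrable function is $o(1/s)$ at zero. Hence

$$s\|\zeta'(s)\|\to0,\qquad s\|e'(s)\|\to0.$$

Differentiating $F(\zeta(s))=se(s)$ gives

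$$J(\zeta(s))\zeta'(s)-e(s)=se'(s).$$

After reducing $\bar s$, we obtain $\zeta'(s)\ne0$ and $N(\zeta(s))\le\|\zeta'(s)\|<1/s$. Together with (24), this gives $N_*(s)\le2\|\zeta'(s)\|$.

Now define

$$\tau(s)=\min\Big\{1,\ \frac{\varepsilon}{2\max_{s\le r\le\bar s}\|\zeta'(r)\|}\Big\}.$$

The maximum is either constant or equal to $\|\zeta'(s)\|$, so $\tau$ has the required properties. If $w$ attains $N(\theta)$, then $v=sw$ satisfies (23).

If $F$ is analytic, work in the globally subanalytic structure. Then

$$\zeta(s)=\zeta(0)+as^b+\cdots,\qquad a\ne0,\quad b>0.$$

Since $F$ is Lipschitz, $b\le1$. Thus $\|\zeta'(s)\|\asymp s^{b-1}$, and we can take $\nu=1-b$. Under the growth condition, $\zeta(0)=\theta^*$ and $b\ge1/k$. Replacing $\tau$ by a smaller function preserves (23), so $\nu=1-1/k$ is admissible. ∎

The next lemma uses a Lyapunov–Schmidt reduction, as does Simon's extension of the Łojasiewicz inequality [15].

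**Lemma 2.** *Let $F$ be an analytic map between real Hilbert spaces, with $F(\theta^*)=0$ and $J(\theta^*)$ Fredholm. Then (23) holds near $\theta^*$ with $\varepsilon=1/4$ and $\tau(s)=cs^\nu$, for some $\nu\in[0,1)$.*

*Proof.* Let $P_1$ be the orthogonal projection onto the range of $J(\theta^*)$, and let $\Pi$ be the orthogonal projection onto its kernel. By the inverse function theorem,

$$(y,z)=\big(P_1F(\theta),\ \Pi(\theta-\theta^*)\big)$$

are analytic coordinates near $\theta^*$. In these coordinates $F=(y,H(y,z))$, where $H$ takes values in the orthogonal complement of the range, and $DH(0,0)=0$.

The reduced map $H_0(z)=H(0,z)$ is an analytic map between finite-dimensional spaces. Put $\varepsilon'=1/20$. Near the origin,

$$\|\partial_yH\|\le\varepsilon',\qquad \|H-H_0\|\le\varepsilon'\|y\|,\qquad \|\partial_zH-DH_0\|\le C\|y\|.$$

With $s=\|F\|$, we have $\|y\|\le s$ and $\|H_0(z)\|\le2s$. Lemma 1 applied to $H_0$ gives an exponent $\nu<1$ and a vector $w$ such that

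$$\|DH_0(z)w-H_0(z)\|\le2\varepsilon's,\qquad \|w\|\le Cs^{1-\nu}.$$

If $H_0(z)=0$, take $w=0$.

The vector $v=(y,w)$ satisfies $\|v\|\le C's^{1-\nu}$. For small $s$,

$$\|DF\,v-F\|=\|\partial_yH\,y+\partial_zH\,w-H\|\le4\varepsilon's+Cs\|w\|\le s/4.$$

Returning to the original coordinates changes $\|v\|$ by a bounded factor. ∎

## Appendix B: Lemmas for Section 3

**Lemma 3.** *Assume the hypotheses of Theorem 2, and fix $0<w_-<w_+$. On the band $W$, the iteration map is continuous, (17) holds for sufficiently small $q$, and (18) holds as $q\to0$. The estimates are uniform in $\rho\in(0,1]$ and $w\in[w_-,w_+]$.*

*Proof.* Write

$$\omega=q'(x)\in(0,1],\qquad A=q^k,\qquad Y=y^2,\qquad Z=A/2+\lambda Y.$$

Then

$$J=\begin{pmatrix}\omega kq^{k-1}&2y\\ \omega((k+1)A+\lambda Y)&2\lambda qy\end{pmatrix}.$$

Using $k\lambda=k+1/2$, we compute

$$\det J=-2\omega yZ,\qquad (\operatorname{adj}J)F=\begin{pmatrix}qyA/k\\ -\omega\big(Z(A+Y)+A^2/2\big)\end{pmatrix}, \tag{25}$$

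where $\operatorname{adj}$ denotes the adjugate. In particular, $J$ is invertible on $W$, so the iteration map is continuous there.

**Eigenvalues.** On $W$ we have $Y=w^2A^{1/p}=O(A)$, and hence $Z\asymp\|F\|\asymp A$. Since $2-1/p\ge2p-1\ge\gamma-1$, the choice of $k$ gives $A^2/q^2=o(Y)$.

For $G=J^\top J$, it follows that $\operatorname{tr}G\sim4Y$ and $\det G=4\omega^2YZ^2=o(Y^2)$. Its eigenvalues therefore satisfy

$$g_1\sim4Y,\qquad g_2\sim\omega^2Z^2.$$

Moreover, $g_2+\mu=O(A^{\gamma/p})=o(Y)$. With $\phi_i=(g_i+\mu)^{-p}$, we obtain

$$\phi_1\sim(4Y)^{-p}\asymp A^{-1},\qquad \phi_2\ge cA^{-\gamma}. \tag{26}$$

**Decomposition of the step.** Comparing eigenvalues gives $(G+\mu I)^{-p}=aI+b\operatorname{adj}G$, where

$$a=\frac{g_1\phi_1-g_2\phi_2}{g_1-g_2}\ge0,\qquad b=\frac{\phi_2-\phi_1}{g_1-g_2}\sim\frac{\phi_2}{4Y},\qquad a+bg_2=\phi_1.$$

Here $a\ge0$ because $g(g+\mu)^{-p}$ is nondecreasing in $g$. Since $(\operatorname{adj}G)J^\top=(\det J)\operatorname{adj}J$, the step equals

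$$-\alpha\big[a\nabla f+b(\det J)(\operatorname{adj}J)F\big]. \tag{27}$$

**The $x$-component.** By (25) and (27),

$$x^+-x=\alpha\omega\Big[\frac2k\,b\,qAYZ-a\,\partial_qf\Big].$$

The first term in brackets is asymptotic to $\phi_2qAZ/(2k)$, which is at least $cqA^{2-\gamma}$ by (26). The second is $O(A/q)$, because $a\le\phi_1$ and $\partial_qf=O(A^2/q)$. The ratio of the second term to the first is therefore $O(q^{k(\gamma-1)-2})=o(1)$. Hence

$$x^+-x\sim\frac{\alpha}{2k}\,\omega\phi_2qAZ.$$

Since $\phi_2\ge1$ for small $q$, this proves the first inequality in (17).

Concavity of $q$ on $x>0$ gives $0<q^+-q\le\omega(x^+-x)$. We also have $A\le2Z$ and $\omega^2Z^2\phi_2\sim g_2\phi_2\le1$. Thus

$$\frac{q^+-q}{q}\le(1+o(1))\frac\alpha k,$$

which is at most $2/k$ for small $q$. This completes (17).

**The $y$-component.** We have $\partial_yf=2y(A+Y)(1+O(q^2))$. By (25) and (27),

$$1-\frac{y^+}{y}=2\alpha(1+o(1))\Big[a(A+Y)+bg_2\Big(A+Y+\frac{A^2}{2Z}\Big)\Big].$$

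Since $a+bg_2=\phi_1$ and $0\le A^2/(2Z)\le A$, the expression in brackets equals $\phi_1(Y+\vartheta A)$ for some $\vartheta\in[1,2]$. Substituting $\phi_1\sim(4Y)^{-p}$ and $Y^p=w^{2p}A$ gives (18). ∎

**Lemma 4.** *Let $X\subset\mathbb R^2$, let $\xi:X\to\mathbb R$ be continuous, and put $W=\xi^{-1}([0,1])$. Let $T:W\to X$ be continuous. Call a continuous path from a compact interval into $W$ a crossing if $\xi$ takes both values $0$ and $1$ on it.*

*Suppose that the image under $T$ of every crossing contains a point with $\xi\le0$ and a point with $\xi\ge1$. Then every crossing contains a point whose iterates under $T$ all lie in $W$.*

*Proof.* Let $\zeta:I_0\to W$ be a crossing. Suppose that $T^t\circ\zeta$ is a crossing on a compact interval $I_t\subset I_0$. The continuous function $\xi\circ T^{t+1}\circ\zeta$ takes a value at most $0$ and a value at least $1$ on $I_t$. It therefore maps some compact subinterval $I_{t+1}\subset I_t$ onto $[0,1]$. Thus $T^{t+1}\circ\zeta$ is a crossing on $I_{t+1}$.

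The nested intervals $I_t$ have a common point $r$, and all iterates of $\zeta(r)$ lie in $W$. ∎
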